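# Ky Fan's inequality without compactness: monotone polynomial problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider polynomial Ky Fan functions that are monotone on the whole space, restricted to an arbitrary nonempty polyhedron. Their maxinf value is either $-\infty$, or it is $0$ and attained, and a system of linear inequalities tells which. For integer data, truncation at a radius of polynomial bit length is exact. Nonempty solution sets are Hölder stable, with sharp exponents that depend on the degree but not on the dimension. As a consequence, one can decide solvability, and approximate the solution of least norm within $\varepsilon$, in time polynomial in the size of the data, the degree and $\log(1/\varepsilon)$. This covers variational inequalities, complementarity problems and games with globally monotone polynomial operators. No compactness, coercivity or strict feasibility is assumed. Each of the existence, size and stability statements can fail when monotonicity holds only on the polyhedron.

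**Keywords** Ky Fan functions · Maxinf-points · Lopsided convergence · Variational inequalities · Error bounds · Polynomial time

**Mathematics Subject Classification (2020)** 90C33 · 90C31 · 90C60 · 47H05 · 49J40

## 1 Maxinf-points on unbounded sets

Variational inequalities, zero-sum games and Nash equilibrium problems can all be written as

$$\text{find } \bar x\in C \text{ such that } F(\bar x,y)\ge 0 \text{ for all } y\in C. \tag{1}$$

Here $C$ is convex, $F(x,x)=0$, and $F$ is a *Ky Fan function*: upper semicontinuous in $x$ and convex in $y$. When $C$ is compact, Ky Fan's inequality [5] provides solutions. They are the *maxinf-points* of $F$, the maximizers of $\inf_{y\in C}F(\cdot,y)$.

Prices and multipliers, however, come without bounds. Jofré and Wets [12, Sect. 4] approach such problems by compact truncations. Under lopsided convergence and a tightness condition, the cluster points of the truncated solutions are maxinf-points of $F$. This leaves three questions. Are there any cluster points? How far out must one truncate? How close is an approximate solution to a true one?

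Answers are known for two classes of problems over polyhedra.

The first is that of monotone *affine* variational inequalities. They are solvable when feasible [2], have error bounds [16, 20], and can be solved in polynomial time by convex quadratic programming [13].

The second is the *minimization* of a convex polynomial. The attainment theorem of Frank and Wolfe [7] extends to this case [1], and error bounds are in [14, 24]. Only recently did Slot, Steurer and Wiedmer [23] bound the size of the minimizers and obtain a polynomial-time algorithm for approximate minimization, answering a question of Nesterov.

Outside these classes, the existence theorems for polynomial problems that we know of require further conditions, such as strict feasibility or nondegeneracy at infinity [4, 8]. The general error bounds have exponents that decay exponentially with the dimension [19]. Cutting-plane methods [15, 18] need a bounded region known to contain a solution.

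We answer the three questions for every polynomial Ky Fan function that is monotone on all of $\mathbb R^n$, over every nonempty polyhedron. Let $k\geq 1$ bound the degree of the operator $\nabla_yF(x,x)$.

- Problem (1) is solvable as soon as $F(x,\cdot)$ is bounded below on $C$ for a single $x\in C$. This happens exactly when an explicit linear system is consistent (Theorem 2).
- For integer data, a truncation radius of polynomial bit length suffices (Theorem 3).
- A small linear perturbation $q$ leaves all solutions within $O(|q|^{1/k})$ of the original solution set, provided that set is nonempty. It may be unbounded (Theorem 4).
- For integer data, solvability is decided and the least-norm solution approximated in time polynomial in the data size, $k$ and the number of digits requested (Theorem 5).

The last statement concerns the distance to an exact solution. For general equilibrium problems this is a much stronger requirement than a small residual [3].

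The main tool is a triangle inequality, valid up to a factor that depends only on $k$, for the quantity $\langle A(x)-A(y),x-y\rangle$ attached to a monotone polynomial mapping $A$. Section 2 derives it, along with a structure theorem. Sections 3–5 treat existence, stability and computation. Section 6 examines what survives when monotonicity is required only on $C$.

## 2 Monotone polynomial mappings

Throughout, $|\cdot|$ is the Euclidean norm and $\nabla A$ is the Jacobian of $A$.

**Definition 1** (monotone polynomial Ky Fan functions) A polynomial $F$ on $\mathbb R^n\times\mathbb R^n$ is a *monotone polynomial Ky Fan function* if, for all $x,y\in\mathbb R^n$,

$$F(x,x)=0,\qquad F(x,\cdot)\text{ is convex},\qquad F(x,y)+F(y,x)\le0 .$$

Its *operator* is $A(x)=\nabla_yF(x,x)$.

The gradient inequality for $F(x,\cdot)$ and for $F(y,\cdot)$ gives

$$\langle A(x),y-x\rangle\le F(x,y)\le\langle A(y),y-x\rangle . \tag{2}$$

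Hence $A$ is monotone:

$$\Delta(x,y):=\langle A(y)-A(x),y-x\rangle\ge0 .$$

**Example 1** (standard instances) The following functions satisfy Definition 1.

(a) $F(x,y)=\langle A(x),y-x\rangle$, for any monotone polynomial mapping $A:\mathbb R^n\to\mathbb R^n$. When $A$ lists the players' cost gradients with respect to their own variables, and $C$ is the product of their strategy sets, (1) describes the Nash equilibria.

(b) $F(x,y)=f(y)-f(x)$, for a convex polynomial $f$.

(c) $F((u,v),(u',v'))=L(u',v)-L(u,v')$, for a convex–concave polynomial $L$. On a product set, (1) describes the saddle points.

Until Sect. 6, $A$ is a polynomial mapping of degree at most $k\ge1$, monotone on $\mathbb R^n$. Set $\gamma=11^k$.

**Lemma 1** (growth along lines) *For all $x,v\in\mathbb R^n$ and $|t|\ge1$,*

$$\Delta(x,x+tv)\le\gamma|t|^{k+1}\Delta(x,x+v),\qquad \langle\nabla A(x)v,v\rangle\le\gamma\,\Delta(x,x+v).$$

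*Proof* Every polynomial $\varphi(t)=\sum_{j\le k}c_jt^j$ satisfies

$$\sum_j|c_j|\le 11^k\max_{[0,1]}|\varphi| . \tag{3}$$

To see this, interpolate at the nodes $i/k$, $0\le i\le k$. The absolute values of the coefficients of $\prod_{j\ne i}(kt-j)/(i-j)$ add up to at most $(2k)^k/(i!(k-i)!)$. Summing over $i$ gives $(4k)^k/k!\le(4e)^k<11^k$.

Now take $\varphi(t)=\langle A(x+tv)-A(x),v\rangle$. It is nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=\Delta(x,x+v)$. Since $\Delta(x,x+tv)=t\varphi(t)$ and $\langle\nabla A(x)v,v\rangle=c_1$, both claims follow from (3). □

For gradients of convex functions, inequalities of the next type are related to the engulfing property in Monge–Ampère theory [6]. Here no potential is needed.

**Proposition 1** (triangle inequality) *For all $x,y,z\in\mathbb R^n$,*

$$\Delta(y,z)\le4\gamma\,[\Delta(x,y)+\Delta(x,z)],$$

*and consequently*

$$\langle\nabla A(z)(y-z),y-z\rangle\le4\gamma^2[\Delta(x,y)+\Delta(x,z)]. \tag{4}$$

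*Proof* Fix $x$, and write $b(v)=A(x+v)-A(x)$ and $D(v)=\Delta(x,x+v)$. Then

$$\Delta(x+u,x+v)=D(u)+D(v)-\langle b(u),v\rangle-\langle b(v),u\rangle . \tag{5}$$

When (5) is summed over the four pairs $(\pm u,\pm v)$, the mixed terms cancel:

$$\sum_{\pm,\pm}\Delta(x\pm u,x\pm v)=2[D(u)+D(-u)+D(v)+D(-v)].$$

Each term on the left is nonnegative. By Lemma 1 with $t=-1$, the right side is at most $4\gamma[D(u)+D(v)]$. Taking $u=y-x$ and $v=z-x$ proves the first claim. The second inequality of Lemma 1, applied at $z$, then gives (4). □

The linear data that govern the problem come from averaging the Jacobian. Define

$$a=A(0),\qquad H=\int_{[0,1]^n}\nabla A(z)\,dz,\qquad \Sigma=\tfrac12(H+H^\top),\qquad J=\tfrac12(H-H^\top).$$

The matrix $\Sigma$ is positive semidefinite. Let $U$ be its range and $\pi$ the orthogonal projection onto $U$. Set

$$|v|_\Sigma=\langle\Sigma v,v\rangle^{1/2},\qquad V(x)=\int_{[0,1]^n}\Delta(x,z)\,dz .$$

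A convex polynomial is the sum of a linear function and a coercive polynomial on a subspace; see [25, Lemma 2.5], and [23] for a quantitative form. That decomposition is the model for the next theorem.

**Theorem 1** (structure of monotone polynomial mappings)

(a) *One has $A(x)=a+Jx+B(x)$, where $B(x)=B(\pi x)\in U$ for all $x$.*

(b) *For all $x,y$,*

$$|y-x|_\Sigma^2\le16\gamma^2[\Delta(x,y)+V(x)].$$

(c) *If $s=|y-x|_\Sigma>0$, then*

$$\Delta(x,y)\ge\frac{s^{k+1}}{32\gamma^3\big(s+\gamma\sqrt{32V(x)}\,\big)^{k-1}} .$$

*Proof* (a) Let $\Sigma d=0$. The nonnegative polynomial $\langle\nabla A(z)d,d\rangle$ has integral zero over the cube, so it vanishes identically. Therefore $\Delta(x,x+td)=0$ for all $x$ and $t$. By positive semidefiniteness, also $(\nabla A(z)+\nabla A(z)^\top)d=0$ for all $z$.

Add (5) for the pairs $(u,td)$ and $(-u,td)$ to obtain

$$0\le D(u)+D(-u)-t\langle b(u)+b(-u),d\rangle\qquad\text{for all }t\in\mathbb R .$$

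The coefficient of $t$ must vanish. Thus $\langle A(x+u)+A(x-u)-2A(x),d\rangle=0$ for all $x,u$, and $\langle A(\cdot),d\rangle$ is affine. Its constant gradient is $\nabla A(z)^\top d=H^\top d=J^\top d$, whence $\nabla A(z)d=Jd$.

So $B(x)=A(x)-a-Jx$ satisfies $B(0)=0$, $\nabla B\,d=0$ and $\nabla B^\top d=0$ for every $d\in U^\perp$. This is (a).

(b) The quadratic form of $\nabla A(z)$ is nonnegative, and $y-x=(y-z)-(x-z)$. Apply (4) once as stated and once with $x$ in place of $y$. This gives

$$\langle\nabla A(z)(y-x),y-x\rangle\le8\gamma^2\Delta(x,y)+16\gamma^2\Delta(x,z).$$

Integrate over $z\in[0,1]^n$.

(c) Let $t=1+\gamma\sqrt{32V(x)}/s$, so that $16\gamma^2V(x)\le t^2s^2/2$. By (b) and Lemma 1,

$$t^2s^2\le32\gamma^2\Delta\big(x,x+t(y-x)\big)\le32\gamma^3t^{k+1}\Delta(x,y).\qquad\square$$

**Remark 1** (density) Every continuous monotone mapping on $\mathbb R^n$ is a locally uniform limit of monotone polynomial mappings. The corresponding functions of Example 1(a) then converge lopsided, in the sense of [12], on $C\times C$ for every nonempty closed convex $C$.

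*Detail* Fix $\rho>0$. Mollify the mapping, add a small positive multiple of the identity, and approximate in $C^1$ on $\{|x|\le2\rho\}$ by a polynomial mapping. The Jacobian of the result has a nonnegative quadratic form on that ball.

Now add the gradient of $(|x|^2/2\rho^2)^j$. As $j\to\infty$, this gradient tends to zero uniformly on $\{|x|\le\rho\}$. Its Jacobian is at least $j\rho^{-2}(|x|^2/2\rho^2)^{j-1}I$, which for large $j$ dominates any fixed polynomial on $\{|x|\ge2\rho\}$. Finally, locally uniform convergence lets one use constant sequences in the definition of lopsided convergence. □

## 3 Ky Fan's inequality on polyhedra

Let $F$ be as in Definition 1, with operator $A$, and let

$$C=\{x\in\mathbb R^n\mid Gx\le h\}\ne\emptyset ,$$

where $G$ has $m$ rows. For $q\in\mathbb R^n$, define

$$S(q)=\{x\in C\mid\langle A(x)-q,y-x\rangle\ge0\ \ \forall y\in C\},\qquad S=S(0).$$

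By the convexity of $F(x,\cdot)$, $S$ is the solution set of (1). By linear programming duality, $x\in S(q)$ if and only if, for some $w\in\mathbb R^m$,

$$A(x)+G^\top w=q,\qquad Gx\le h,\qquad w\ge0,\qquad\langle w,h-Gx\rangle=0 . \tag{6}$$

Adding the inequalities that define $x\in S(q)$ and $x'\in S(q')$ gives

$$0\le\Delta(x,x')\le\langle q-q',x-x'\rangle . \tag{7}$$

The following convention lets us treat real and integer data together.

**Definition 2** (moderate constants) The data are *integer of size $\ell$* if $n,m,k\le\ell$ and all coefficients of $A$, $G$, $h$ are integers of absolute value at most $2^\ell$. A constant is *moderate* if it depends only on the data and, for integer data of size $\ell$, is at most $2^{p(\ell)}$ for a universal polynomial $p$.

Rational data are reduced to integer data by scaling. The letter $\kappa$ denotes moderate constants that may change from line to line. Sums, products and $(k+1)$st powers of moderate constants are moderate.

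Each component of $A$ has at most $(n+1)^k$ monomials. So on a ball of moderate radius, $A$, $B$, their Jacobians and $V$ have moderate bounds.

For integer data, $(2k)!\,H$ is an integer matrix. Indeed, a monomial $z^\beta$ of degree less than $k$ has integral $1/\prod_i(\beta_i+1)$, and the factors greater than $1$ add up to at most $2k$. The nonzero eigenvalues of an integer positive semidefinite matrix have an integer product, so the reciprocals of those of $\Sigma$ are moderate. Thus $|\pi v|\le\kappa|v|_\Sigma$, and Theorem 1(c) yields

$$|\pi(y-x)|^{k+1}\le\kappa\,\Delta(x,y)\qquad\text{on every ball of moderate radius.} \tag{8}$$

We also need two standard facts. It is important that they allow irrational right-hand sides.

**Lemma 2** (linear inequalities; [11], [22, Chaps. 8 and 10]) *For every matrix $M$ there are a number $\theta$ and finitely many generators $r^j$ of the cone $\{r\mid Mr\le0\}$ such that, for every real vector $v$ with $Z=\{z\mid Mz\le v\}\ne\emptyset$:*

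(a) *$\operatorname{dist}(z,Z)\le\theta|(Mz-v)_+|$ for all $z$;*

(b) *every point of $Z$ is the sum of a point of $Z$ of norm at most $\theta|v|$ and a nonnegative combination of the $r^j$.*

*For rational $M$, the $r^j$ can be taken integer, with $\log\theta$ and $\log|r^j|$ polynomially bounded in the encoding length of $M$.*

Part (a) is Hoffman's bound. Part (b) is the Minkowski–Weyl decomposition, with one point chosen in each minimal face. The size estimates come from Cramer's rule.

**Theorem 2** (Ky Fan's inequality without compactness) *For a monotone polynomial Ky Fan function $F$ and a nonempty polyhedron $C$, the following are equivalent:*

(a) *there is $\bar x\in C$ with $F(\bar x,\cdot)\ge0$ on $C$;*

(b) *there is $x\in C$ with $\inf_{y\in C}F(x,y)>-\infty$;*

(c) *the linear system $a+Hx+G^\top w=0$, $Gx\le h$, $w\ge0$ is consistent.*

*Moreover, there is a moderate $R$ with the following properties. Every nonempty $S(q)$ with $|q|\le1$ contains a point of norm at most $R$. If $S=\emptyset$, there is $d$ with*

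$$|d|\le R,\qquad Gd\le0,\qquad\langle A(x),d\rangle\le-1\quad\text{for all }x\in C. \tag{9}$$

*Proof* Let $|q|\le1$, and consider the system

$$a+Hx+G^\top w=q,\qquad Gx\le h,\qquad w\ge0 . \tag{10}$$

Suppose first that (10) is inconsistent. Farkas' lemma gives $d$ and $e\ge0$ with

$$H^\top d=G^\top e,\qquad Gd\le0,\qquad\langle a-q,d\rangle+\langle e,h\rangle\le-1 .$$

For $q=0$, Lemma 2 lets us take $|d|$ moderate. Since $\langle Hd,d\rangle=\langle e,Gd\rangle\le0$, we have $\Sigma d=0$. By Theorem 1(a), for all $x\in C$,

$$\langle A(x)-q,d\rangle=\langle a-q,d\rangle+\langle x,H^\top d\rangle=\langle a-q,d\rangle+\langle e,Gx\rangle\le-1 .$$

As $x+d\in C$, this shows $S(q)=\emptyset$. For $q=0$ it proves (9), and (2) then gives $F(x,x+td)\le-t$ for all $x\in C$ and $t\ge0$. So (b) implies (c). Clearly (a) implies (b).

It remains to find a point of moderate norm in $S(q)$ when (10) is consistent. By Lemma 2, (10) has a solution $(x^0,w^0)$ of moderate norm. For every $x\in C$,

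$$\langle a+Hx^0-q,x-x^0\rangle=-\langle w^0,Gx-Gx^0\rangle\ge-\langle w^0,h-Gx^0\rangle\ge-\kappa . \tag{11}$$

For $0<\lambda\le1$, the mapping $A+\lambda I$ is strongly monotone. Hence there is a unique $x_\lambda\in C$ with

$$\langle A(x_\lambda)+\lambda x_\lambda-q,\,y-x_\lambda\rangle\ge0\qquad\text{for all }y\in C; \tag{12}$$

see [4, Theorem 2.3.3]. Take $y=x^0$ and add (11) at $x=x_\lambda$. Since $A(x)-a-Hx^0=J(x-x^0)+B(x)-\Sigma x^0$ and $J$ is skew, we obtain

$$\Delta(x^0,x_\lambda)+\lambda\langle x_\lambda,x_\lambda-x^0\rangle\le\kappa+\langle\Sigma x^0-B(x^0),x_\lambda-x^0\rangle .$$

The vector $\Sigma x^0-B(x^0)$ lies in $U$. So the right side is at most $\kappa(1+s)$, where $s=|x_\lambda-x^0|_\Sigma$. Theorem 1(b) and the inequality $2\langle x,x-x^0\rangle\ge|x|^2-|x^0|^2$ now give

$$\frac{s^2}{16\gamma^2}+\frac\lambda2|x_\lambda|^2\le\kappa(1+s).$$

Thus $u_\lambda=\pi x_\lambda$ has a moderate bound independent of $\lambda$, and $\lambda x_\lambda\to0$ as $\lambda\to0$.

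Choose a sequence $\lambda\to0$ along which $u_\lambda\to u$ and the set $I$ of constraints active at $x_\lambda$ is constant. Consider the polyhedron

$$W=\{(x,w)\mid Gx\le h,\ w\ge0,\ (Gx)_i=h_i\ (i\in I),\ w_i=0\ (i\notin I)\}.$$

Its image under $(x,w)\mapsto(\Sigma x,Jx+G^\top w)$ is a polyhedron, hence closed. Because $x_\lambda\in S(q-\lambda x_\lambda)$, (6) shows that this image contains the points

$$(\Sigma u_\lambda,\ q-a-B(u_\lambda)-\lambda x_\lambda).$$

It therefore contains their limit. That is, some $(x,w)\in W$ satisfies

$$\Sigma x=\Sigma u,\qquad Jx+G^\top w=q-a-B(u).$$

By Lemma 2, $(x,w)$ can be chosen of moderate norm. Since $\pi x=u$, we have $B(x)=B(u)$, and (6) holds. □

For $C=\mathbb R^n_+$ and Example 1(a), the theorem says that a complementarity problem with a globally monotone polynomial mapping is solvable whenever it is feasible.

Enlarge $R$ so that it is an integer, $R\ge2$, and $C$ contains a point of norm at most $R$. Let $F^\nu$ be the restriction of $F$ to $C^\nu\times C^\nu$, where $C^\nu=C\cap[-\nu,\nu]^n$. These truncations converge lopsided to $F$, and their maxinf-points behave as follows.

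**Theorem 3** (exact truncation) *In the setting of Theorem 2, let $\nu>R$. If $S\ne\emptyset$, the set of maxinf-points of $F^\nu$ is $S\cap C^\nu$. If $S=\emptyset$, every maxinf-point $x$ of $F^\nu$ has $|x|_\infty=\nu$.*

*Proof* By Ky Fan's inequality, the maxinf-points of $F^\nu$ are the solutions of (1) on $C^\nu$. They include $S\cap C^\nu$.

Let $x$ be one of them. Writing (6) for $C^\nu$ shows that $x\in S(-v)$ for some $v$ normal to the cube at $x$. If $|x|_\infty<\nu$, then $v=0$ and $x\in S$. This proves the second claim.

If $S\ne\emptyset$, take $x^*\in S$ with $|x^*|\le R$. By (7), $\langle v,x-x^*\rangle\le0$. Since $x^*$ is interior to the cube, this forces $v=0$. □

## 4 Stability of maxinf-points

Once $\pi x$ is fixed, the conditions (6) become linear, complementarity included. This parallels the classical description of the solution set of a monotone linear complementarity problem [2, 16]. For $u\in U$, let

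$$Z(u,q)=\{(x,w)\mid\Sigma x=\Sigma u,\ \ a+Jx+B(u)+G^\top w=q,\ \ Gx\le h,\ \ w\ge0\}.$$

On this polyhedron,

$$0\le\langle w,h-Gx\rangle=\langle h,w\rangle+\langle a-q,x\rangle+\langle B(u),u\rangle . \tag{13}$$

**Theorem 4** (dimension-free Hölder exponents) *Let $F$ be a monotone polynomial Ky Fan function whose operator has degree at most $k$, and let $C$ be a polyhedron for which $S\ne\emptyset$. Then $S$ is a polyhedron, and there is a moderate $\kappa$ such that:*

(a) *whenever $|q|\le1/\kappa$ and $x\in S(q)$,*

$$\operatorname{dist}(x,S)\le\kappa|q|^{1/k};$$

(b) *if $C$ is bounded, then for all $x\in C$,*

$$\operatorname{dist}(x,S)\le\kappa\Big(-\inf_{y\in C}F(x,y)\Big)^{1/(k+1)}.$$

*Proof* By (7) and Theorem 1(c), $\pi$ is constant on each set $S(q)$. Fix $x^*\in S$ with $|x^*|\le R$, and let $u^*=\pi x^*$. By (6) and (13), $S$ is the projection on the $x$-space of the polyhedron

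$$Z^*=\{(x,w)\in Z(u^*,0)\mid\langle h,w\rangle+\langle a,x\rangle+\langle B(u^*),u^*\rangle\le0\}.$$

We begin with an estimate common to both parts. Suppose that $x\in C$ has moderate norm, $w\ge0$ and $A(x)+G^\top w=q$. Put $u=\pi x$, so that $(x,w)\in Z(u,q)$. At $(x,w)$, the two equations defining $Z^*$ have residuals $\Sigma(u-u^*)$ and $q+B(u^*)-B(u)$. By (13), the left side of its last inequality equals

$$\langle w,h-Gx\rangle+\langle q,x\rangle+\langle B(u^*),u^*\rangle-\langle B(u),u\rangle .$$

Lemma 2(a) therefore gives

$$\operatorname{dist}(x,S)\le\kappa\big(|\pi x-u^*|+|q|+\langle w,h-Gx\rangle\big). \tag{14}$$

(a) Let $|q|\le1$, let $(x,w)$ satisfy (6), and put $u=\pi x$. By Theorem 2 and the constancy of $\pi$ on $S(q)$, $|u|$ is moderate. Lemma 2(b), applied to $Z(u,q)$, gives

$$(x,w)=(x',w')+\sum_jt_j(d^j,e^j),\qquad t_j>0 .$$

Here $(x',w')\in Z(u,q)$ has moderate norm. The $(d^j,e^j)$ come from a finite set of generators of the recession cone, and that cone does not depend on $u$ or $q$.

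The affine function on the right of (13) is nonnegative on $Z(u,q)$ and vanishes at $(x,w)$. So it vanishes at $(x',w')$, which means $x'\in S(q)$. Its linear part vanishes at each generator used:

$$\langle h,e^j\rangle+\langle a,d^j\rangle=\langle q,d^j\rangle .$$

The left side ranges over a finite set, and is an integer for integer data. For $|q|\le1/\kappa$ it must therefore be zero. Each $(d^j,e^j)$ is then a recession direction of $Z^*$, and

$$\operatorname{dist}(x,S)\le\operatorname{dist}(x',S)=:\eta .$$

Let $s=|u-u^*|$. By (14), $\eta\le\kappa(s+|q|)$. The point of $S$ nearest to $x'$ has moderate norm, so (7) and (8) give $s^{k+1}\le\kappa|q|\eta$. If $s\le|q|$, then $\eta\le\kappa|q|\le\kappa|q|^{1/k}$. Otherwise $\eta\le\kappa s$, so $s^k\le\kappa|q|$, and again $\eta\le\kappa|q|^{1/k}$.

(b) By Lemma 2, $C$ lies in a ball of moderate radius. Let $\delta=-\inf_{y\in C}F(x,y)$. We may assume $0<\delta\le1$. By (2),

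$$\langle A(y),x-y\rangle\le\delta\qquad\text{for all }y\in C. \tag{15}$$

For $y=(x+x^*)/2$, this and $x^*\in S$ give $\Delta(x^*,y)\le\delta$. By (8), $|\pi x-u^*|\le\kappa\delta^{1/(k+1)}$.

Next, replace $y$ in (15) by $x+\sqrt\delta\,(y-x)$. The Lipschitz continuity of $A$ on $C$ yields

$$\max_{y\in C}\langle A(x),x-y\rangle\le\kappa\sqrt\delta .$$

By linear programming duality, this maximum equals $\langle w,h-Gx\rangle$ for some $w\ge0$ with $A(x)+G^\top w=0$. Apply (14) with $q=0$, noting that $\sqrt\delta\le\delta^{1/(k+1)}$. □

Both exponents are best possible for every odd $k$: take $C=[-1,1]$ and $F(x,y)=y^{k+1}-x^{k+1}$.

Lopsided convergence acts on maxinf-points through the hypographs of the inf-projections [12, Theorem 3], and Royset and Wets [21] quantify it by a distance between such projections. Theorem 4 converts their closeness into a rate. The approximating function need not be monotone or polynomial.

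**Corollary 1** (rate for approximating Ky Fan functions) *In the setting of Theorem 4, let $\nu=2R$ and $g=\inf_{y\in C^\nu}F(\cdot,y)$ on $C^\nu$. Let $F'$ be a Ky Fan function on $C'\times C'$, nonnegative on the diagonal, with $C'\subset\mathbb R^n$ nonempty, compact and convex. Let $g'=\inf_{y\in C'}F'(\cdot,y)$ on $C'$.*

*If every point of $\operatorname{hypo}g'$ is within $\delta\le1$ of $\operatorname{hypo}g$, then every maxinf-point of $F'$ is within $\kappa\delta^{1/(k+1)}$ of $S$.*

*Proof* A maxinf-point $x'$ has $g'(x')\ge0$ by Ky Fan's inequality, so $(x',0)\in\operatorname{hypo}g'$. Hence some $x\in C^\nu$ satisfies $|x-x'|\le\delta$ and $g(x)\ge-\delta$. Apply Theorem 4(b) to $C^\nu$, whose solutions lie in $S$ by Theorem 3. For integer data, the size of $C^\nu$ is polynomial in $\ell$, so the constant is moderate. □

## 5 Computing maxinf-points

The algorithm uses $A$ only through its values, so the number of monomials plays no role. Monotonicity is assumed and is not tested.

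**Theorem 5** (polynomial-time solution) *There is a deterministic algorithm with the following property. Let $A$ be a polynomial mapping monotone on $\mathbb R^n$ and $C$ a nonempty polyhedron, with integer data of size $\ell$. Given $G$, $h$, $\ell$, a number $\varepsilon=2^{-j}<1$ and an oracle evaluating $A$ at rational points, the algorithm decides whether $S$ is empty. If it is not, the algorithm returns a rational $x\in C$ with*

$$|x-x^\dagger|\le\varepsilon ,$$

*where $x^\dagger$ is the point of least norm in $S$. The numbers of oracle calls and bit operations are polynomial in $\ell$ and $\log(1/\varepsilon)$.*

*Proof* Take $R$ and the constant $\kappa$ of Theorem 4(a) equal to their universal bounds $2^{p(\ell)}$. Choose a rational $\lambda\in(0,1]$ such that

$$2\lambda nR^2<1,\qquad\lambda R\le1/\kappa,\qquad2R\kappa(\lambda R)^{1/k}\le\varepsilon^2/4 .$$

Because $k\le\ell$, this is possible with a $\lambda$ of polynomial bit length. Let $T=A+\lambda I$ and $Q=C^{2R}$. Let $\hat x$ be the unique solution of the variational inequality for $T$ on $Q$. We show that it suffices to compute $\hat x$ within $\varepsilon/2$.

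Suppose $S=\emptyset$. The vector $d$ in (9) satisfies $\langle T(\hat x),d\rangle\le-1+2\lambda nR^2<0$. So $d$ is not a feasible direction for $Q$ at $\hat x$. As $Gd\le0$, this means $|\hat x|_\infty=2R$.

Suppose $S\ne\emptyset$, and let $x_\lambda$ solve (12) with $q=0$. Then $x_\lambda\in S(-\lambda x_\lambda)$, and (7) gives $\langle x_\lambda,x_\lambda-x^\dagger\rangle\le0$. Hence $|x_\lambda|\le|x^\dagger|\le R$ and $x_\lambda=\hat x$. Let $\bar x$ be the point of $S$ nearest to $\hat x$. Since $\langle x^\dagger,\bar x-x^\dagger\rangle\ge0$, Theorem 4(a) gives

$$|\hat x-x^\dagger|^2\le2\langle x^\dagger,x^\dagger-\hat x\rangle\le2\langle x^\dagger,\bar x-\hat x\rangle\le2R\kappa(\lambda R)^{1/k}\le\varepsilon^2/4 .$$

Thus, given $x\in Q$ with $|x-\hat x|\le\varepsilon/2$, we have $S\ne\emptyset$ exactly when $|x|_\infty<3R/2$. In that case $|x-x^\dagger|\le\varepsilon$.

To find such an $x$ we use the ellipsoid method, in the spirit of [15]. For $x\in Q$, let

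$$\operatorname{gap}(x)=\max_{y\in Q}\langle T(x),x-y\rangle ,$$

which is computable by linear programming. Let $\Lambda\ge1$ be a moderate integer bounding both the Lipschitz constant of this function and $\max_Q|T|\cdot\operatorname{diam}Q$. Then

$$\lambda|x-\hat x|^2\le\langle T(x),x-\hat x\rangle\le\operatorname{gap}(x)\le\Lambda|x-\hat x| .$$

It is therefore enough to reach $\operatorname{gap}(x)\le\tau:=\lambda\varepsilon^2/4$. If instead $\operatorname{gap}(x)>\tau$, then $\langle T(x),x-\hat x\rangle>\lambda\tau^2/\Lambda^2$. In that case $\langle T(x),y-x\rangle<0$ for all $y$ in

$$K=\hat x+t(Q-\hat x)\subset Q,\qquad t=\lambda\tau^2/\Lambda^3 .$$

Compute the affine hull of $Q$ and parametrize it by a subset of the coordinates. If it is a point, we are done. Otherwise $Q$ becomes a full-dimensional rational polytope, and $\log(1/\operatorname{vol}K)$ is polynomially bounded.

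The central-cut ellipsoid method [9, Theorem 3.2.1] has the following property. Suppose that a closed convex set lies in a known ball, and that each query point is answered by a hyperplane separating it from that set. Then the method encloses the set in an ellipsoid of any prescribed volume $v$, in time polynomial in the dimension, the encoding length of the ball and $\log(1/v)$.

Answer a query $x\notin Q$ with a violated constraint. For a query $x\in Q$, stop if $\operatorname{gap}(x)\le\tau$, and otherwise answer with $T(x)$. Every answer separates the query from $K$. With $v<\operatorname{vol}K$ the run cannot be completed, so it stops at a suitable point in polynomial time. □

In particular, the theorem applies to mappings given by a list of monomials with rational coefficients and exponents written in unary. It thus covers the variational inequalities, Nash equilibria and saddle points of Example 1.

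## 6 Monotonicity relative to the domain

Production and congestion costs are often convex only for nonnegative quantities. Such terms can be admitted in the existence and size statements, at the price of a weaker notion of approximation in the algorithm.

**Theorem 6** (costs that are convex on $C$) *Let $F(x,y)=F_1(x,y)+f(y)-f(x)$. Here $F_1$ is a monotone polynomial Ky Fan function with operator $A_1$ of degree at most $k$, and $f$ is a polynomial of degree at most $k+1$ that is convex on the nonempty polyhedron $C$. Let $A=A_1+\nabla f$.*

*Then conditions (a) and (b) of Theorem 2 are equivalent. There is a moderate $R$ such that either $S$ contains a point of norm at most $R$ or (9) holds, and Theorem 3 remains valid.*

*For integer data, one can decide whether $S$ is empty within the time bound of Theorem 5. If it is not, one can find in that time a point of $C$ within $\varepsilon$ of $S(q)$, for some $|q|\le\varepsilon$.*

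*Proof* We may assume that $p=\dim C\ge1$. Choose affinely independent points $x^0,\dots,x^p\in C$, rational and of polynomial bit length when the data are integer. Let $M$ have columns $(x^i-x^0)/p$. Substitute $x=x^0+Mz$, replace $A$ by $M^\top A(x^0+Mz)$, and clear denominators if the data are integer. This preserves the hypotheses and increases the size polynomially. Solutions and directions of moderate norm transform back into solutions and directions of moderate norm. For the assertions on existence and size, we may thus assume $[0,1]^n\subset C$.

The matrix $\Sigma$ is now the sum of two positive semidefinite matrices, coming from $A_1$ and $\nabla f$. If $\Sigma d=0$, both annihilate $d$. In particular $\nabla^2f\,d=0$ on the cube, and hence everywhere. So Theorem 1(a) holds for $A$.

Next, fix $x,y,z\in C$ and let $\tilde f=f-f(x)-\langle\nabla f(x),\cdot-x\rangle$. On the segment $[z,y]$, convexity gives

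$$0\le\tilde f\le\tilde f(y)+\tilde f(z)\le\Delta_f(x,y)+\Delta_f(x,z),$$

where $\Delta_f$ is formed with $\nabla f$. Apply (3), in degree $k+1$, to the coefficient of $t^2$ in $\tilde f(z+t(y-z))$:

$$\langle\nabla^2f(z)(y-z),y-z\rangle\le22\gamma\,[\Delta_f(x,y)+\Delta_f(x,z)].$$

Since $22\gamma\le4\gamma^2$, adding (4) for $A_1$ proves (4) for $A$ on $C$. Theorem 1(b) follows for $x,y\in C$.

The proofs of Theorems 2 and 3 use only Theorem 1(a), together with Theorem 1(b), (2) and monotonicity at points of $C$. They therefore apply.

Finally, run the algorithm of Theorem 5 in the original coordinates, with $2\lambda nR^2<1$ and $\lambda R\le\varepsilon$. Theorem 4 was needed there only to compare $\hat x$ with $x^\dagger$. Here it suffices that, when $S\ne\emptyset$, one has $\hat x\in S(-\lambda\hat x)$ and $|\lambda\hat x|\le\varepsilon$. □

The two closing examples show that one can admit neither all mappings that are monotone on $C$ nor all closed convex domains. In both, $F(x,y)=\langle A(x),y-x\rangle$.

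**Example 2** (monotonicity on $C$ alone) For quadratic mappings that are monotone only on the polyhedron $C$, the existence criterion, the size bound and the exponent of Theorem 4(a) can each fail.

*Detail* The first failure is due to Megiddo [17]. On $C=\mathbb R^2_+$, let

$$A(x)=\big(1+2x_2(x_1-1),\ -(x_1-1)^2\big).$$

The symmetric part of $\nabla A$ is $\operatorname{diag}(2x_2,0)$. The function $\inf_{y\in C}F(\cdot,y)$ equals $-1$ where $x_1=1$ and $-\infty$ elsewhere. So (1) has no solution, although condition (b) of Theorem 2 holds.

For the other two, consider minimizing a linear function $f$ on $\mathbb R^p$ subject to convex constraints $g_i\le0$ of degree at most two. The operator

$$(x,w)\mapsto\Big(\nabla f+\sum_iw_i\nabla g_i(x),\,-g(x)\Big)$$

is monotone on $\{w\ge0\}$. Use Khachiyan's chain of constraints $x_i^2\le x_{i+1}$ for $i<p$; see [10].

With $f=x_p$ and the additional constraint $x_1\ge2$, Slater's condition holds and solutions exist. All of them have $x_p=2^{2^{p-1}}$.

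With $f=0$ and the additional constraint $x_p\le0$, solutions exist and all have $x=0$. Relaxing that constraint to $x_p\le\varepsilon$ is a perturbation $q$ of norm $\varepsilon$. It admits a solution with $w=0$ and $x_1=\varepsilon^{1/2^{p-1}}$. □

**Example 3** (a cylinder) The equivalence of (a) and (b) in Theorem 2 fails on $C=\{x\in\mathbb R^3\mid x_1^2+x_2^2\le1\}$ for the monotone affine mapping $A(x)=(-x_3,\,1,\,x_1-1)$.

*Detail* The infimum of $F(x,\cdot)$ over $C$ is finite only at the points $x=(1,0,t)$. There it equals $t-\sqrt{t^2+1}$. The maxinf value is $0$, and there is no maxinf-point. □
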